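# Missed Detections and False Alarms Can Be Inferred Locally, on Average, at Every Sensor Quality

Claude

*Autonomous unpublished manuscript*

***Abstract*—Correlation decay yields distributed algorithms for Bayesian data association, but the neighborhood they need grows without bound as the sensors improve. We show that this growth can be avoided for the posterior probabilities of missed detection and false alarm, provided the error is summed over events and measurements. For every data association graph with maximum degree $\Delta$, maximum matching size $\nu$ and arbitrary positive weights, a deterministic algorithm estimates these probabilities with total error at most $\epsilon\nu$. It uses $O(\epsilon^{-9}\log\Delta)$ rounds of messages of unrestricted size. No weight-independent bound is possible for the association probabilities or for the error at the worst vertex, and the usual truncated recursion fails at every fixed depth. The main step is a local procedure that replaces arbitrary weights by bounded ones.**

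## I. Introduction

In joint probabilistic data association [1], the posterior is a distribution on the matchings of a weighted bipartite graph of measurements and events. Oh [2] adapted the correlation decay method of Bayati et al. [3] to this posterior and observed that it gives a distributed algorithm, in which each sensor consults only an effective neighborhood. If the edge weights are at most $W$ and the degrees at most $\Delta$, the method needs a radius of order $\sqrt{W\Delta}$, up to logarithmic factors [3], [4].

The weights diverge when the detection probability approaches one, when the false alarm rate approaches zero, or when the likelihoods become sharply peaked. So the guarantee deteriorates as the sensors improve. We ask whether some useful part of the posterior has an effective neighborhood that does not depend on sensor quality at all.

In this paper, we show that the probabilities that an event was missed and that a measurement is false have this property, on average over the vertices. These are the quantities from which trackers update the existence probabilities of old and new tracks [5], [6]. Our algorithm estimates them with total error $\epsilon\nu$ in $O(\epsilon^{-9}\log\Delta)$ rounds. The input is arbitrary: it need not be drawn from the model or have any geometric structure. We also show that, under a uniqueness assumption, the vertices covered by an exact maximum weight matching can be identified locally with few errors.

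Several earlier results are related. Lelarge and Zhou [4] estimate the same probabilities with a guarantee at each vertex, using a radius that grows with the largest weight. When all edges share one weight, the limit of infinite weight is local on average [7], but that argument relies on there being a single scale. Dong and Jain [8] and Kudria, Luo and Majid [9] handle arbitrary weights in their deterministic approximations of the permanent. They pass to bounded weights by solving a global convex program. Distributed $(1-\epsilon)$-approximations of maximum weight matching [10] control the total weight, which says little about vertices whose edges are light. The size of a stable matching can be estimated locally for bounded degrees [11], which covers the limit in which the weights are so widely separated that the greedy matching dominates. To our knowledge, no weight-independent locality bound was known for general weights, even for $\Delta=3$.

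Our proof uses several known tools. We switch alternating paths as in [12], [13], and we control correlation decay by vertex scaling as in [8]. We also use markets with discrete salaries [14], [15], fractional stable matchings and their quantiles [16], [17], and multiplicative weights [18]. The new ingredient is a market with few, locally determined salaries, whose prices are accurate enough to let us clip all the weights.

Section II states the problem, and Section III collects facts about correlations. Section IV treats bounded weights, and Section V removes the bound. Lower bounds are given in Section VI. The longer proofs are in the Appendix.

## II. Data Association

Let $G=(V_L,V_R,E)$ be a data association graph, with measurements $V_L$, events $V_R$ and $V=V_L\cup V_R$. Let $\Omega$ be its set of matchings. Given weights $w_e>0$, the posterior is

$$P_w(\omega)=\frac{1}{Z(w)}\prod_{e\in\omega}w_e,\qquad \omega\in\Omega. \tag{1}$$

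In [2], $w_{uv}=\lambda_{\rm f}^{-1}p_{\rm d}(1-p_{\rm d})^{-1}L_{uv}$, where $p_{\rm d}$ is the detection probability, $\lambda_{\rm f}$ the false alarm rate and $L_{uv}$ the likelihood. The association probabilities are $\beta_e=P_w(e\in\omega)$. We study

$$m_v(w)=P_w(v\notin\omega),$$

the probability that $v$ is uncovered. It is a missed detection probability for $v\in V_R$ and a false alarm probability for $v\in V_L$.

Let $\Delta\ge2$ bound the degrees, put $q=\Delta+1$, and let $\nu\le\min(|V_L|,|V_R|)$ be the size of a maximum matching. We discard isolated vertices, for which $m_v=1$. By König's theorem [19], $G$ has a vertex cover of size $\nu$. Hence every fractional matching has mass at most $\nu$, and

$$|V|\le q\nu,\qquad |\Omega|\le q^\nu .$$

Since entropy is at most $\log|\Omega|$, every positive distribution $P$ on $\Omega$ and every $\omega^\circ\in\Omega$ satisfy

$$\mathbb E_{\omega\sim P}\log_q\frac{P(\omega^\circ)}{P(\omega)}\le\nu. \tag{2}$$

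Each vertex knows its identifier, its side, its incident weights, $\Delta$ and the accuracy $\epsilon\in(0,1/2]$. In one *round* it exchanges messages of any size with its neighbors. Computation is with real numbers. In a sensor network, a measurement is hosted by its sensor, and an event by a sensor that can detect it. If sensors that can detect a common event are adjacent in the sensing graph, a round on $G$ takes one round on that graph.

## III. Correlation Decay

Let $X_v$ be the indicator of $v\notin\omega$. The symmetric difference $\omega\triangle\omega'$ of two matchings consists of disjoint alternating paths and cycles. The ends of the paths are exactly the vertices with $X_v\ne X'_v$. To *switch* a path $\Gamma$ is to replace $(\omega,\omega')$ by $(\omega\triangle\Gamma,\omega'\triangle\Gamma)$. The two lemmas in this section are known [3], [9], [12], and we include their short proofs.

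*Lemma 1:* Under $P_w$, we have $\operatorname{Cov}(X_u,X_v)\ge0$ if $u$ and $v$ are on opposite sides. For every $v$,

$$\sum_{u\ne v}|\operatorname{Cov}(X_u,X_v)|\le m_v(1-m_v).$$

*Proof:* For independent samples $\omega,\omega'$,

$$\operatorname{Cov}(X_u,X_v)=\mathbb E\,[X_v(1-X'_v)(X_u-X'_u)].$$

Outcomes in which $u$ and $v$ end different paths cancel when we switch the path at $u$. So only the other end of the path at $v$ contributes, which gives the bound. If that end is on the opposite side, the path has odd length and $X_u-X'_u=1$. ∎

The recursion of [2], [3] starts from $\Phi_G(v,0)=1$ and sets

$$\Phi_G(v,t+1)=\Big(1+\sum_{u\in N(v)}w_{uv}\,\Phi_{G\setminus\{v\}}(u,t)\Big)^{-1}. \tag{3}$$

It can be evaluated in $t$ rounds. The exact probabilities satisfy the same recursion without truncation.

*Lemma 2:* If $\sum_{e\ni u}w_e\le B$ for all $u$, then for even $t$,

$$|\log\Phi_G(v,t)-\log m_v|\le\Big(1-\frac{2}{1+\sqrt{1+B}}\Big)^{t/2}\log(1+B).$$

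*Proof:* The error at depth zero is at most $\log(1+B)$. In logarithmic coordinates, two steps of (3) have a gradient of $L_1$-norm

$$1-\frac{1+\sum_u w_{uv}a_u^2}{1+\sum_u w_{uv}a_u},$$

where the $a_u$ are the intermediate values. Put $s=\sum_u w_{uv}a_u$. By Cauchy–Schwarz, the fraction is at least $(1+s^2/B)/(1+s)\ge 2/(1+\sqrt{1+B})$. The mean value theorem completes the proof. ∎

## IV. An Algorithm for Bounded Weights

Suppose that $w_e\le W$ for a known $W\ge1$. For $z\in[0,\infty)^V$, define

$$w^z_{uv}=w_{uv}e^{-z_u-z_v}.$$

This multiplies the probability of a matching by a factor proportional to $\exp(\sum_v z_vX_v)$, so $z_v$ is a reward for leaving $v$ uncovered. Algorithm 1 keeps every vertex uncovered with probability at least $\delta/2$, which forces fast correlation decay. It withdraws the reward wherever it is not needed.

Let $\delta=\epsilon/153$ and $h=1/20$. Let $t$ and $t'$ be the least even depths for which the bound of Lemma 2, with $B=4/\delta^2$, is at most $h$ and $\delta/q$, respectively.

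**Algorithm 1** Bounded Weights

1. Set $T_0=\lceil h^{-1}\log(W\Delta)\rceil$, $T=\lceil T_0/\delta\rceil$, and $z^0_v=hT_0$ for all $v$.
2. For $i=0,\dots,T_0+T-1$, every vertex $v$ does the following.
   - Compute $\tilde m^i_v=\Phi_G(v,t)$ with weights $w^{z^i}$.
   - If $\tilde m_v^i<\delta$, *raise*: $z_v^{i+1}=z_v^i+h$.
   - If $\tilde m_v^i>3\delta$ and $z_v^i>0$, *lower*: $z_v^{i+1}=z_v^i-h$.
   - Otherwise, keep $z_v^{i+1}=z_v^i$.
3. For all $T_0\le i<T_0+T$ in parallel, compute $\Phi_G(v,t')$ with weights $w^{z^i}$. Output the average $\hat m_v$ of these $T$ values.

*Theorem 1:* If all weights are at most $W$, Algorithm 1 takes $O(\epsilon^{-2}\log(1/\epsilon)\log(W\Delta))$ rounds, and $\sum_v|\hat m_v-m_v(w)|\le\epsilon\nu$.

The proof is in Appendix A. For the summed error, this already reduces the dependence on the weights from $\sqrt W$ to $\log W$.

## V. A Distributed Algorithm for Arbitrary Weights

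Fix an integer $\ell\ge1$. Write $w_e=\rho_eq^{c_e}$, where $c_e=\lceil\log_q w_e\rceil$ and $1/q<\rho_e\le1$. From now on, an edge $e=ab$ has $a\in V_L$ and $b\in V_R$.

Given integer *prices* $\pi_v\ge0$, the *slack* of $e$ is $s_e=\pi_a+\pi_b-c_e$. For any prices,

$$P_w(\omega)\propto\prod_{e\in\omega}\rho_eq^{-s_e}\prod_{v\notin\omega}q^{-\pi_v}. \tag{4}$$

Let $\bar s_e$ be the point of $[-1,5\ell]$ nearest to $s_e$, and let $\bar\pi_v=\min(\pi_v,5\ell)$. Replacing $s,\pi$ by $\bar s,\bar\pi$ in (4) gives the posterior for the *clipped weights*

$$\bar w_{e}=\rho_e\,q^{\bar\pi_a+\bar\pi_b-\bar s_e}\le q^{10\ell+1}. \tag{5}$$

We want prices for which clipping changes few of the $m_v$. Optimal dual prices of the assignment problem are natural candidates, but they can depend on distant parts of the graph. We need less than optimality. Two matchings differ in their uncovered vertices only at the ends of alternating paths, and at most $2\nu/\ell$ of these paths are longer than $\ell$. Along a short path, the relevant prices are close to alternating sums of the $c_e$, and such sums can be listed locally.

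Accordingly, let $S_v^k$ be the set of all integers

$$c_{e_1}-c_{e_2}+\dots\pm c_{e_i}+j,$$

where $e_1,\dots,e_i$ is a walk from $v$ of length $0\le i\le k$ and $|j|\le(k+1)\ell$. It contains all integers in $[-\ell,\ell]$. For adjacent $u,v$ and integer $j$,

$$p\in S_u^k,\ |j|\le\ell\ \Longrightarrow\ c_{uv}-p+j\in S_v^{k+1}. \tag{6}$$

A *contract* is a pair $\kappa=(ab,p)$ with $p\in S_a^{\ell+3}$ and $0<p<c_{ab}$. It pays $p$ to $a$ and $c_{ab}-p$ to $b$. A vertex has at most $D=\Delta q^{\ell+3}(2\ell(\ell+4)+1)$ contracts, and $\log D=O(\ell\log\Delta)$. Each vertex $v$ orders its contracts strictly by $\succ_v$, preferring higher payments and breaking ties by the partner's identifier.

A *fractional matching of contracts* is a vector $x\ge0$ with $x(v):=\sum_{\kappa\ni v}x_\kappa\le1$ for all $v$. For a contract $\kappa$ on $ab$, define its *rank* at an endpoint $v$ and its *defect* by

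$$r_v(\kappa)=\frac{x_\kappa}{2}+\sum_{\kappa'\succ_v\kappa}x_{\kappa'},\qquad d_x(\kappa)=\big(1-r_a(\kappa)-r_b(\kappa)\big)^+ .$$

Zero defect is the stability constraint of [16]. The next lemma is proved in Appendix B.

*Lemma 3:* For $0<\eta\le1$, one can compute in $O(\eta^{-2}\log(Dq))$ rounds a fractional matching of contracts $x$ such that

$$\sum_\kappa y_\kappa d_x(\kappa)\le\eta\nu \tag{7}$$

for every fractional matching of contracts $y$.

We apply it with

$$\gamma=(10\ell)^{-3},\qquad \eta=\gamma/(20\ell),$$

and read off prices as quantiles, following [17]. Let $F_v(p)$ be the $x$-mass of the contracts that pay $v$ at least $p$. For $\theta\in[1/4,3/4]$, put $\theta_v=\theta$ on $V_L$ and $\theta_v=1-\theta$ on $V_R$. Define

$$\pi_v=\max\big(\{0\}\cup\{p\in\mathbb Z_{\ge1}:F_v(p)\ge\theta_v+\gamma\}\big). \tag{8}$$

Let $\bar w^\theta$ be the resulting clipped weights. The following theorem is the main step, and its proof is in Appendix C.

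*Theorem 2:* For arbitrary positive weights and $\theta$ uniform on $[1/4,3/4]$,

$$\mathbb E_\theta\sum_v|m_v(w)-m_v(\bar w^\theta)|\le 18\nu/\ell .$$

**Algorithm 2** Arbitrary Weights

1. Set $\ell=\lceil36/\epsilon\rceil$ and list the contracts.
2. Compute $x$ by Lemma 3.
3. For every $\theta\in[1/4,3/4]$, let $\hat m_v^\theta$ be the output of Algorithm 1 on $\bar w^\theta$, with $W=q^{10\ell+1}$ and accuracy $\epsilon/2$.
4. Output $\hat m_v=2\int_{1/4}^{3/4}\hat m_v^\theta\,d\theta$.

Each price is a step function of $\theta$ with at most $D$ jumps. Once $v$ has collected $x$ and $w$ within the radius of Algorithm 1, it can evaluate the integral as a finite sum. So the algorithm is deterministic, and the number of real operations per vertex is bounded in terms of $\Delta$ and $\epsilon$.

*Theorem 3:* On every data association graph of maximum degree at most $\Delta$, with arbitrary positive weights, Algorithm 2 takes $O(\epsilon^{-9}\log\Delta)$ rounds and

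$$\sum_{v\in V}|\hat m_v-m_v(w)|\le\epsilon\nu .$$

*Proof:* Theorems 1 and 2 each contribute an error of at most $\epsilon\nu/2$. Steps 1, 2 and 3 take $O(\ell)$, $O(\ell^8\cdot\ell\log\Delta)$ and $O(\ell^3\log\ell\,\log\Delta)$ rounds. ∎

In particular, sampling $O(\epsilon^{-2})$ events estimates the posterior mean number of detections within $O(\epsilon|V_R|)$, with probability at least $2/3$. The number of graph queries depends only on $\Delta$ and $\epsilon$. For bipartite graphs, this removes the dependence on the largest weight from the corresponding result of [4]. The theorem also applies to hard decisions.

*Corollary 1:* Let the edges of $G$ have integer scores $c_e$ of any size, and suppose that all matchings of maximum total score cover the same set $C$. In $O(\epsilon^{-9}\log\Delta)$ rounds one can compute a set $\hat C$ with $|\hat C\triangle C|\le\epsilon\nu$.

*Proof:* Put $\epsilon'=\epsilon/6$ and $w_e=q^{c_e/\epsilon'}$, and let $\omega^*$ be optimal. By (2), the expected score of $\omega\sim P_w$ is within $\epsilon'\nu$ of the optimum. Each component of $\omega\triangle\omega^*$ contributes a nonnegative amount to this gap. Each path contributes at least one, since switching it changes the set covered by $\omega^*$. Hence $\sum_v|m_v-\mathbf 1[v\notin C]|\le2\epsilon'\nu$. Run Algorithm 2 with accuracy $\epsilon'$ and take $\hat C=\{v:\hat m_v<1/2\}$. ∎

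## VI. Lower Bounds

We now show why Theorem 3 concerns $m_v$ rather than $\beta_e$, why the error is summed, and why the recursion (3) is not enough by itself.

*Theorem 4:* Fix $r\ge1$ and $t\ge0$.

(a) Every deterministic $r$-round algorithm for the association probabilities has $\sum_e|\hat\beta_e-\beta_e|\ge\nu/4$ on some instance with $\Delta=2$.

(b) Every deterministic $r$-round algorithm has $\max_v|\hat m_v-m_v|\ge1/3$ on some instance with $\Delta=2$ and $\nu=r+1$. Hence the guarantee of Theorem 3 requires $\Omega(1/\epsilon)$ rounds.

(c) On some instance with $\Delta=3$, we have $\sum_v|\Phi_G(v,t)-m_v|\ge\nu/4$.

*Proof:* In each part we fix the graphs and let $W\to\infty$.

(a) Take a cycle with $2k$ edges of weight $W$, and the path obtained by deleting one edge. Both have $\nu=k$. Each $\beta_e$ tends to $1/2$ on the cycle and to $0$ or $1$ on the path. All but $O(r)$ edges receive the same estimate in both. So in the limit the two total errors add up to at least $k-O(r)$, and we take $k$ large.

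(b) On the path $v_0\cdots v_n$, give $v_{i-1}v_i$ the weight $W^{2^i}$. The posterior concentrates on the matching built greedily from $v_n$, which covers $v_0$ exactly when $n$ is odd. The vertex $v_0$ cannot distinguish $n=2r+1$ from $n=2r+2$.

(c) Take a cubic graph on $k$ vertices with girth greater than $t+1$. Subdivide each edge by a middle vertex, and give all edges weight $W$. Then $\nu=k$, and the sum of $m_v$ over the $3k/2$ middle vertices tends to $k/2$.

Let $t$ be odd and start (3) at a middle vertex. By the girth assumption, every middle vertex in the recursion has an original vertex as a child. Induction on the remaining depth $j$ gives $\Phi\ge3^{-j}$ at original vertices and $\Phi\le3^{j-1}/W$ at middle vertices. The estimates at middle vertices therefore tend to zero, and their total error tends to $\nu/2$.

For even $t$, attach a leaf to each middle vertex by an edge of weight $\sqrt W$. Now $\nu=3k/2$, and in the limit exactly $k/2$ leaves are covered. The same induction applies and shows that $\Phi_G(v,t)\to1$ at every leaf. Their total error tends to $\nu/3$. ∎

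## VII. Conclusions

The effective neighborhood of a data association problem depends on what is being estimated. For association probabilities, it must grow with the weights. For missed detections and false alarms, with the error summed over vertices, $O(\epsilon^{-9}\log\Delta)$ hops suffice for all weights. Our constants and messages are large, and we make no claim about practical performance. The optimal power of $1/\epsilon$ lies between 1 and 9 and remains open.

## VIII. Appendix

### A. Proof of Theorem 1

Write $m_v(z)=m_v(w^z)$ and $m_v^i=m_v(z^i)$. Then $\partial m_v/\partial z_u=\operatorname{Cov}(X_u,X_v)$. Lemma 1 gives two facts about the segment from $z^i$ to $z^{i+1}$. First, $m_v(z)$ stays within a factor $e^{\pm2h}$ of $m^i_v$. Second, $m_v(z)$ does not decrease if $v$ is raised.

We claim that $m_v^i\ge\delta/2$ for all $v$ and $i$. Initially all weights are at most $1/\Delta$, so $m_v^0\ge1/2$. Suppose that the claim holds at step $i$. By Lemma 1,

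$$w^{z^i}_{uv}m_u^im_v^i\le w^{z^i}_{uv}\,P(u\notin\omega,\ v\notin\omega)=P(uv\in\omega),$$

where $P$ is the posterior at step $i$. So the weights at each vertex sum to at most $4/\delta^2$, and Lemma 2 gives $|\log\tilde m^i_v-\log m^i_v|\le h$. A raised vertex has $m_v^{i+1}\ge m_v^i$. Any other vertex has $m_v^{i+1}\ge\delta e^{-3h}\ge\delta/2$. This proves the claim.

Consider the potential

$$\Psi(z)=\log Z(w^z)+(1-2\delta)\sum_vz_v\ge0,\qquad \frac{\partial\Psi}{\partial z_v}=m_v(z)-2\delta .$$

Along the segment, a raised vertex has $m_v(z)\le\delta e^{3h}\le2\delta$. A lowered vertex has $m_v(z)-2\delta\ge(e^{-3h}-2/3)\tilde m_v^i\ge m_v^i/6$. Therefore

$$\Psi(z^i)-\Psi(z^{i+1})\ge\frac h6\sum_{v\text{ lowered}}m_v^i. \tag{9}$$

Call $v$ *busy* at step $i$ if $\tilde m^i_v\le3\delta$. Then $m_v^i\le4\delta\le1/2$. Since $\sum_v(1-m^i_v)\le2\nu$, at most $4\nu$ vertices are busy at any step. For $i\le T_0$, induction shows that $z_v^i$ is at most $h(T_0-i)$ plus $2h$ times the number of earlier steps at which $v$ was busy. Hence $\sum_vz_v^{T_0}\le8hT_0\nu$. The vertex cover gives $\log Z(w^z)\le\nu\log(1+W\Delta)\le2hT_0\nu$, so $\Psi(z^{T_0})\le10hT_0\nu$.

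Every vertex with $z_v^i>0$ is lowered or busy. Summing (9) gives

$$\frac1T\sum_{i=T_0}^{T_0+T-1}\ \sum_{v:\,z_v^i>0}m_v^i\le\frac{60T_0\nu}{T}+16\delta\nu\le76\delta\nu. \tag{10}$$

We now compare $w^z$ with $w$. Expand $\prod_ve^{z_vX_v}=\prod_v\big(1+(e^{z_v}-1)X_v\big)$ over subsets $U\subseteq V$. This gives a joint law of $(\omega,U)$ in which $\omega\sim P_{w^z}$ and $U$ consists of uncovered vertices with $z_v>0$. Given $U$, the matching $\omega$ has the law (1) on $G\setminus U$.

Conditioning one more vertex $v$ to be uncovered changes each $m_u$ by $\operatorname{Cov}(X_u,X_v)/m_v$. By Lemma 1, these changes sum to at most 2 in absolute value. Thus

$$\sum_v|m_v(w^z)-m_v(w)|\le2\,\mathbb E|U|\le2\sum_{v:\,z_v>0}m_v(z).$$

Step 3 adds an error of at most $|V|\delta/q\le\delta\nu$. With (10), the total is at most $153\delta\nu=\epsilon\nu$. Finally, $t=O(\delta^{-1}\log(1/\delta))$ and $t'=O(\delta^{-1}\log(\Delta/\delta))$, and the algorithm takes $O(Tt+t')$ rounds. ∎

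### B. Proof of Lemma 3

Each vertex keeps two distributions $\mu_v$ and $\mu'_v$ on its contracts and an extra option $\emptyset$. For a contract $\kappa$ on $ab$, let $x[\mu]_\kappa=\min(\mu_a(\kappa),\mu_b(\kappa))$. This is a fractional matching of contracts. Conversely, any fractional matching of contracts $y$ equals $x[\mu^y]$, where $\mu^y_v(\kappa)=y_\kappa$ and the remaining mass is on $\emptyset$.

The function

$$f(\mu,\mu')=\sum_\kappa x[\mu']_\kappa\,d_{x[\mu]}(\kappa)$$

is convex in $\mu$ and concave in $\mu'$. Deferred acceptance [14], [15] gives a stable set of disjoint contracts: every other contract has an endpoint that holds a contract it prefers. The indicator $x^*$ of this set has no defects, so $f(\mu^{x^*},\cdot)=0$.

At a point $(\mu,\mu')$, choose a subgradient $-g$ in $\mu$ and a supergradient $g'$ in $\mu'$ by differentiating each minimum through one endpoint that attains it. These vectors can be computed in $O(1)$ rounds, and they vanish on $\emptyset$. The entries of $g'$ lie in $[0,1]$. Those of $g$ lie in $[0,2]$, since $x_\kappa$ enters only the ranks at its two endpoints and $x[\mu']$ has mass at most one at each. Only the minimizing endpoints have nonzero entries, so

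$$\sum_v\langle\mu_v,g_v^2\rangle\le4\sum_\kappa x[\mu]_\kappa\le4\nu .$$

The same bound holds for $\mu'$ and $g'$.

Start both distributions with mass $1/(Dq)$ on each contract. Put $\xi=\eta/16$. For $n=\lceil\xi^{-2}\log(Dq)\rceil$ steps, multiply $\mu_v$ by $e^{\xi g_v}$ and $\mu'_v$ by $e^{\xi g'_v}$, and normalize. Since $e^s\le1+s+s^2$ for $s\le1$, every $y$ satisfies

$$\mathrm{KL}(\mu^y_v\|\mu_v^{i+1})-\mathrm{KL}(\mu^y_v\|\mu_v^{i})\le-\xi\langle g^i_v,\mu_v^y-\mu_v^i\rangle+\xi^2\langle\mu^i_v,(g^i_v)^2\rangle .$$

The initial divergences sum to at most $\sum_v\big(y(v)\log(Dq)+2/q\big)\le4\nu\log(Dq)$. Hence

$$\frac1n\sum_i\langle g^i,\mu^y-\mu^i\rangle\le8\xi\nu=\frac{\eta\nu}{2},$$

and likewise for $\mu'$ and $g'$. By concavity and then convexity,

$$\frac1n\sum_if(\mu^i,\mu^y)\le\frac1n\sum_if(\mu^i,\mu'^{\,i})+\frac{\eta\nu}2\le\frac1n\sum_if(\mu^{x^*},\mu'^{\,i})+\eta\nu=\eta\nu .$$

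By convexity again, $x=x[\frac1n\sum_i\mu^i]$ satisfies (7). ∎

### C. Proof of Theorem 2

By Egerváry's theorem [19], there are integers $\phi_v\ge0$ such that $\sigma_e:=\phi_a+\phi_b-c_e\ge0$ on all edges and $\sum_v\phi_v=\max_\omega\sum_{e\in\omega}c_e$. They are used only in the analysis. Define

$$H(\omega)=\sum_{e\in\omega}\sigma_e+\sum_{v\notin\omega}\phi_v,\qquad H'(\omega)=\sum_{e\in\omega}\bar s_e^{\,+}+\sum_{v\notin\omega}\bar\pi_v .$$

All terms are nonnegative integers, and $\min H=0$. Draw $\theta$, and then draw $\omega\sim P_w$ and $\omega'\sim P_{\bar w^\theta}$ independently.

*Step 1: $\mathbb E_\theta\min H'\le\nu$.*

Let $\zeta_\kappa=r_a(\kappa)+r_b(\kappa)-1$. At each vertex, $\sum_{\kappa\ni v}x_\kappa r_v(\kappa)=x(v)^2/2\le x(v)/2$. Summing over $v$ gives $\sum_\kappa x_\kappa\zeta_\kappa\le0$. The negative part of $\zeta_\kappa$ is $d_x(\kappa)$, so (7) with $y=x$ gives

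$$\sum_\kappa x_\kappa|\zeta_\kappa|\le2\eta\nu .$$

Let $I_v(\kappa)$ be the interval of length $x_\kappa$ centered at $r_v(\kappa)$. These intervals tile $[0,x(v)]$. Put

$$y_v(\kappa)=\frac{|I_v(\kappa)\cap[\theta_v-\gamma,\theta_v+\gamma]|}{2\gamma},\qquad y_\kappa=\min\big(y_a(\kappa),y_b(\kappa)\big).$$

Then $y$ is a fractional matching of contracts. If $y_v(\kappa)>0$, the contracts that $v$ prefers to $\kappa$ have mass less than $\theta_v+\gamma$. By (8), $\kappa$ then pays $v$ at least $\pi_v$. Thus $y$ uses only edges with $s_e\le0$.

If $\pi_v>0$, then $x(v)\ge\theta_v+\gamma$, and so $\sum_\kappa y_v(\kappa)=1$. Hence

$$\sum_{v:\,\pi_v>0}(1-y(v))\le\sum_\kappa|y_a(\kappa)-y_b(\kappa)|. \tag{11}$$

We can write $y_a(\kappa)=\psi(\theta-r_a(\kappa))$ and $y_b(\kappa)=\psi(\theta-r_a(\kappa)+\zeta_\kappa)$, where $\psi$ is even and unimodal with maximum at most $x_\kappa/(2\gamma)$. Its total variation is at most $x_\kappa/\gamma$, and $\theta$ has density 2. So (11) has expectation at most

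$$\frac2\gamma\sum_\kappa x_\kappa|\zeta_\kappa|\le\frac{4\eta\nu}{\gamma}=\frac{\nu}{5\ell}.$$

The bipartite matching polytope is integral [19]. Therefore some matching uses only edges with $s_e\le0$ and misses no more positively priced vertices than the left side of (11). Each such vertex adds at most $5\ell$ to $H'$, which proves the claim.

*Step 2: $\mathbb E[H(\omega)+H'(\omega')]\le6\nu$.*

Apply (4) with the prices $\phi$. It shows that $\log_qP_w+H$ varies by at most $\nu$ over $\Omega$. Similarly, $\log_qP_{\bar w^\theta}+H'$ varies by at most $2\nu$, because $\bar s_e\ge-1$. By (2), $\mathbb EH(\omega)\le2\nu$ and $\mathbb E[H'(\omega')\mid\theta]\le\min H'+3\nu$. Now use Step 1.

*Step 3: Bad vertices.*

For $a\in V_L$, let $\tau_a^k\ge0$ be the largest element of $S_a^k$ that is at most $\phi_a$. It does not depend on $\theta$. Fix a maximal set of disjoint contracts among those with defect greater than $\gamma$. Call a vertex *bad* if either of the following holds.

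- It is an endpoint of one of these contracts.
- It is a vertex $a\in V_L$ with $|F_a(\tau_a^k+j)-\theta|\le2\gamma$ for some integers $0\le k\le\ell$ and $|j|\le2\ell+1$.

By (7), at most $2\eta\nu/\gamma=0.1\,\nu/\ell$ vertices are of the first kind. The second kind requires $x(a)\ge1/8$, which holds for at most $8\nu$ vertices of $V_L$. Each of them is of that kind with probability at most $8\gamma(\ell+1)(4\ell+3)\le112\gamma\ell^2$. The expected number of bad vertices is therefore at most $(0.1+0.896)\nu/\ell\le\nu/\ell$.

Suppose that neither endpoint of $e=ab$ is bad. We claim that, for $k$ and $j$ as above,

$$\pi_a-\tau_a^k<j\ \Longrightarrow\ s_e\ge\pi_a-\tau_a^k-j. \tag{12}$$

Put $p=\tau_a^k+j>\pi_a\ge0$. We must show that $\pi_b\ge c_e-p$, which is immediate if $p\ge c_e$. Otherwise, since $p\in S_a^{\ell+3}$, the pair $\kappa=(e,p)$ is a contract. Its defect is at most $\gamma$ by maximality. By (8), $F_a(p)<\theta+\gamma$, and since $a$ is not bad, $F_a(p)<\theta-2\gamma$. Then

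$$F_b(c_e-p)\ge r_b(\kappa)\ge1-\gamma-r_a(\kappa)\ge1-\gamma-F_a(p)>\theta_b+\gamma .$$

By (8), this proves (12).

*Step 4: Most alternating paths are unaffected by clipping.*

Call a path in $G$ *unclipped* if $\bar s_e=s_e$ on its edges and $\bar\pi_v=\pi_v$ at its two ends. For a path of $\omega\triangle\omega'$, assign the following *costs*:

- $\sigma_e$ to an edge of $\omega$, and $\bar s_e^{\,+}$ to an edge of $\omega'$;
- $\phi_v$ to an end not covered by $\omega$, and $\bar\pi_v$ to an end not covered by $\omega'$.

We show that the path is unclipped if it has at most $\ell$ edges, total cost at most $\ell$, and no bad vertex. Since $\ell<5\ell$, its $\omega'$-edges then have $s_e\le\operatorname{cost}(e)$, and its ends not covered by $\omega'$ have $\pi_v=\operatorname{cost}(v)$.

Orient the path as $v_0\cdots v_n$ so that $\omega$-edges go from $V_L$ to $V_R$ and $\omega'$-edges go back. Define reference prices $p_i$ and discrepancies $g_i$ as follows.

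- If $v_i\in V_L$, put $p_i=\tau^i_{v_i}$ and $g_i=\pi_{v_i}-p_i$.
- If $v_i\in V_R$, put $p_0=\phi_{v_0}$ when $i=0$, and otherwise put $p_i=c_e+\sigma_e-p_{i-1}$ with $e=v_{i-1}v_i$. Let $g_i=p_i-\pi_{v_i}$.

By (6), $p_i\in S^i_{v_i}$. Also, $0\le p_i\le\phi_{v_i}$ on $V_L$ and $p_i\ge\phi_{v_i}$ on $V_R$. The vertex $v_0$ is uncovered by $\omega'$ if it is in $V_L$, and by $\omega$ otherwise. The reverse holds for $v_n$. In every case,

$$g_0\le\operatorname{cost}(v_0),\qquad g_n\ge-\operatorname{cost}(v_n). \tag{13}$$

Let $e=v_iv_{i+1}$. If $e\in\omega$, the definitions give

$$g_{i+1}=g_i+\sigma_e-s_e. \tag{14}$$

If $e\in\omega'$, then $c_e-p_i$ lies in $S^{i+1}_{v_{i+1}}$ and is at most $c_e-\phi_{v_i}\le\phi_{v_{i+1}}$. So $p_{i+1}\ge c_e-p_i$, which gives $g_{i+1}\le g_i+s_e$. Using (12) in the first case, we obtain in both cases, for every integer $|j|\le2\ell+1$,

$$g_i<j\ \Longrightarrow\ g_{i+1}<j+1+\operatorname{cost}(e). \tag{15}$$

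Iterating (15) from $g_0<1+\operatorname{cost}(v_0)$ shows that $g_i\le2\ell$ for all $i$. If some $g_i<-2\ell$, iterating from $j=-2\ell$ gives $g_n<-\operatorname{cost}(v_n)$, contrary to (13). In both iterations $j$ stays in the permitted range. Hence $|g_i|\le2\ell$ along the whole path.

We can now apply (12) with $j=g_i+1$ at each $v_i\in V_L$. This gives $s_e\ge-1$ on every edge of the path. By (14), $s_e\le5\ell$ on $\omega$-edges, while $s_e\le\ell$ on $\omega'$-edges. An end not covered by $\omega'$ has $\pi_v\le\ell$. An end not covered by $\omega$ has $\pi_v\le\phi_v+2\ell\le3\ell$. So the path is unclipped.

The paths of $\omega\triangle\omega'$ are disjoint and have at most $2\nu$ edges in total. Their costs sum to at most $H(\omega)+H'(\omega')$. By Steps 2 and 3, the expected number of paths that fail to be unclipped is at most $(2+6+1)\nu/\ell$.

*Step 5: Switching.*

Fix $\theta$ and $v$. Then $m_v(w)-m_v(\bar w^\theta)=\mathbb E[X_v-X'_v\mid\theta]$, and only outcomes in which $v$ ends a path $\Gamma$ contribute. Switching $\Gamma$ is an involution that preserves $\Gamma$ and reverses the sign of $X_v-X_v'$.

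In the product of (4) and its clipped version, each edge and each end of $\Gamma$ supplies exactly one factor. If $\Gamma$ is unclipped, that factor is the same whichever matching supplies it. Switching then preserves probability, so these outcomes cancel.

Thus $|m_v(w)-m_v(\bar w^\theta)|$ is at most the conditional probability that $v$ ends a path that fails to be unclipped. Each path has two ends, so summing over $v$ and averaging over $\theta$ gives $18\nu/\ell$. ∎
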